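# Network Regret of Online Primal-Dual Methods: A Counterexample and the Role of the Dual Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online methods in which the users of a shared system agree on its input through multipliers. Ospina, Simonetto and Dall'Anese, following Koppel, Jakubiec and Ribeiro, state a network regret bound that is $O(\sqrt T)$ on static problems when all step sizes equal $T^{-1/2}$. We show that this bound is false. Three users with fixed smooth convex costs and exact gradients, started at the optimum, incur linear regret.

We then determine the correct rate. Take a fixed star with at least three users, a dual step $\beta$, a primal step $\alpha\le\min\{1,\beta\}$, and multipliers projected onto a large enough fixed interval. The worst-case regret over fixed Lipschitz convex costs has order $\min\{T,\ 1/\alpha+\alpha T+T\sqrt{\alpha/\beta}\}$. Square-root regret therefore needs a dual step of order at least $\sqrt T$.

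For time-varying costs, the obstruction is not specific to gradient steps. Consider all deterministic methods in which each user applies an arbitrary learning rule to its local Lagrangian, and the multipliers move by at most $\beta$ times the cumulative disagreement. For $N\ge2$ users and comparators of path length $\Phi$, the minimax value of the larger of regret and disagreement is, up to absolute constants,
$$N\min\Big\{T,\ \sqrt{T(1+\Phi)}+T^{2/3}\big((1+\Phi)/\beta\big)^{1/3}\Big\}.$$
The primal-dual method attains this rate once its steps are retuned.

## I. Introduction

Consider a network of systems, each shared by users who have private costs. One way to coordinate them is to give every user a copy of the system's input and to attach a multiplier, or price, to the gap between the copy and the input. The users descend on their costs net of the prices, and the prices integrate the gaps.

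Koppel, Jakubiec and Ribeiro [2] proposed this method for networked online optimization. Ospina, Simonetto and Dall'Anese [1] extended it to time-varying constraints and to costs learned from human feedback. Both works measure performance by the *network regret*, which evaluates each user's copy in the total cost. Both use one small step size for all variables, and both state bounds that are $O(\sqrt T)$ after $T$ steps on a static problem with exact gradients.

We ask how far such guarantees can be improved, and find that they must first be corrected. The missing ingredient is the speed of the prices. Slow prices leave a lasting disagreement among the users, and the network regret charges for it.

*Contributions.*

C1) We give a counterexample to [1, Theorem 1], which also applies to the method of [2] (Theorem 1).

C2) For separate primal and dual steps $\alpha\le\min\{1,\beta\}$ and a large enough multiplier set, we prove the dynamic regret bound of [1], up to constants, with an extra term $T\sqrt{\alpha/\beta}$. Under bounded optimal multipliers, we also obtain a constraint violation bound that is sublinear when the variations and gradient errors are sublinear (Theorem 2).

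C3) We show that the extra term is unavoidable for this algorithm, even with fixed costs. For fixed costs with $s$-Hölder derivatives, the dual step needed for $O(\sqrt T)$ regret has order exactly $T^{(1-s)/(2+2s)}$ (Theorem 3).

C4) For time-varying costs, we prove that every deterministic price-based method must have volatile prices, large regret or large disagreement (Theorem 4). This yields the minimax rate in the abstract (Theorem 5).

*Prior works.* It is well known that saddle-point dynamics can oscillate and that their discretizations can diverge [3]–[5]. Our counterexample uses this mechanism. To our knowledge, its conflict with the bounds of [1], [2] has not been noted, and the resulting rate has not been determined.

Other distributed online methods relax the consensus constraints [6], average neighboring variables [7], [8], or feed back the signs of the disagreements [9]. The last of these resembles the limit $\beta\to\infty$ of our iteration. Our upper bound builds on the path-length analysis of [10]. Letting a fast dual player track a slow primal one is familiar from two-time-scale descent-ascent [11], and cumulative positive violations were studied for other algorithms in [12].

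The lower bounds for unrestricted algorithms in [13], [14] grow as $\sqrt T$ for a fixed network and path length. For price-based methods, ours is of larger order whenever $\beta=o(\sqrt T)$. Its proof uses a quadratic potential from switching-constrained online optimization [15]. The new steps are to hide small price changes inside the users' costs, and to handle users who keep moving, and who become informed at different times.

Section II states the problem and Section III the algorithms. Section IV contains the results, followed by their proofs.

*Notation.* We write $[a]^+=\max\{a,0\}$ and $\mathrm{TV}(a)=\sum_{t<T}|a^{t+1}-a^t|$, and we set $\operatorname{sign}0=1$. The norm $\|\cdot\|$ is Euclidean. Sums over $t$ run from $1$ to $T$ unless indicated otherwise.

## II. Problem Statement

There are $M$ systems. System $m$ has $N_m$ users with costs $U^t_{m,n}$, and $F_m^t=\sum_nU^t_{m,n}$. The problem at time $t$ is
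$$\min_{u_m\in\mathcal X_m^t}\ F^t(\mathbf u):=\sum_{m}F_m^t(u_m)\quad\text{s.t.}\quad C^t(\mathbf u)\le0. \tag{1}$$
The affine network map of [1] is absorbed into $C^t$. In [1] the costs do not depend on $t$, and we call such costs *fixed*. We use the following normalization.

**Assumption 1.** Each $\mathcal X_m^t\subseteq[-1,1]$ is a nonempty closed interval. Each $U^t_{m,n}:\mathbb R\to\mathbb R$ is convex, continuously differentiable and $1$-Lipschitz. Each $C^t$ is convex and continuously differentiable, with $|C^t|\le J$ and $\|\nabla C^t\|_\infty\le J$ on $[-1,1]^M$.

A cost is *of class* $s\in[0,1]$ if $|U'(x)-U'(y)|\le2|x-y|^s$ for all $x\ne y$. Class $0$ contains every cost allowed by Assumption 1.

System $m$ applies an input $x_m^t$, and its user $n$ holds a copy $x^t_{m,n}$. The vector $\mathbf x^t_{\rm in}$ collects the inputs, and $\mathbf x^t$ collects inputs and copies. The residuals $v^t_{m,n}=x_m^t-x^t_{m,n}$ form the vector $\mathbf v^t$.

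A *comparator* is a sequence $\mathbf u^t$ of feasible points of (1). Its path length is $\Phi_T=\sum_{t<T}\|\mathbf u^{t+1}-\mathbf u^t\|$. The network regret, disagreement and constraint violation are
$$\mathrm{Reg}_T=\sum_t\sum_m\Big(\frac1{N_m}\sum_{n}F_m^t(x^t_{m,n})-F_m^t(u_m^t)\Big),$$
$$\mathrm{Dis}_T=\sum_t\|\mathbf v^t\|_1,\qquad \mathrm{ACV}_T=\sum_t[C^t(\mathbf x^t_{\rm in})]^+ .$$
Taking each $\mathbf u^t$ optimal gives the regret of [1]. The variation of the constraint is
$$V_T=\sum_{t<T}\max_{\mathbf z\in[-1,1]^M}|C^{t+1}(\mathbf z)-C^t(\mathbf z)|.$$

Our regret lower bounds use only the **basic setting**: one system with $N$ users, $\mathcal X^t=[-1,1]$, $C^t\equiv-1$, and exact gradients. There we write $x_0$ for the input and drop the index $m$.

## III. Distributed Online Algorithms

### A. Primal-dual method with separate step sizes

Let $g^t_{m,n}=(U^t_{m,n})'(x^t_{m,n})+e^t_{m,n}$. As in the analysis of [1], the error $\mathbf e^t$ accounts for the learning of the costs. Put $\xi_T=\sum_t\|\mathbf e^t\|$ and $\Xi_T=\sum_t\|\mathbf e^t\|^2$. The iteration is
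$$
\begin{aligned}
x_m^{t+1}&=\mathrm{proj}_{\mathcal X_m^t}\Big\{x_m^t-\frac{\alpha}{\kappa_m}\Big(\nu^t\partial_mC^t(\mathbf x^t_{\rm in})+\sum_n\lambda^t_{m,n}\Big)\Big\},\\
x_{m,n}^{t+1}&=\mathrm{proj}_{\mathcal X_m^t}\{x^t_{m,n}-\alpha(g^t_{m,n}-\lambda^t_{m,n})\},\\
\lambda_{m,n}^{t+1}&=\mathrm{proj}_{[-B,B]}\{\lambda^t_{m,n}+\beta v^t_{m,n}\},\\
\nu^{t+1}&=\mathrm{proj}_{[0,B_\nu]}\{\nu^t+\eta\, C^t(\mathbf x^t_{\rm in})\}.
\end{aligned}\tag{2}
$$
The multipliers start at zero. The primal variables start anywhere in $[-1,1]$, and at zero in the basic setting. The method of [1] is the case $\alpha=\beta=\eta$ and $\kappa_m=1$. The weights $\kappa_m$ serve only to obtain the optimal dependence on the number of users.

### B. Price-based methods

In the basic setting, a *deterministic online method* chooses $x_0^t,x_1^t,\dots,x_N^t\in[-1,1]$ and prices $\lambda_1^t,\dots,\lambda_N^t\in\mathbb R$ as functions of all users' costs before time $t$.

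The method is **price-based** if, for every user $n$, the decision $x_n^t$ is a function of that user's past local Lagrangians
$$x\mapsto U_n^r(x)-\lambda_n^rx,\qquad r<t.$$
This function is arbitrary and may depend on $n$, $t$ and $T$. The method has **gain** $\beta$ if, on every cost sequence,
$$\sum_n\mathrm{TV}(\lambda_n)\le\beta\,\mathrm{Dis}_T. \tag{3}$$
The first condition fixes the units of the prices. Without it, rescaling the prices would make the gain arbitrarily small.

Iteration (2) is price-based with gain $\beta$. So are its alternating version and the versions in which the users run any other deterministic online learning algorithm. Several other variants also fit:

- Optimistic dual steps $\beta(2v^t-v^{t-1})$ have gain $3\beta$.
- Gradient steps on an augmented Lagrangian with penalty $\rho$ use the price $\lambda^t+\rho v^t$, and have gain $\beta+2\rho$.
- Averaging a copy with the input, with weight $a$, corresponds to the price $av^t/\alpha$ and has gain $2a/\alpha$.

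## IV. Performance Analysis

Assumption 1 is in force throughout. Theorems 1–3 also use the following.

**Assumption 2.** $0<\alpha\le\min\{1,\beta\}$, $\eta>0$, $\kappa_m\ge1$, and $B\ge3+JB_\nu$.

In the basic setting $\nu^t\equiv0$ whatever $B_\nu$ is, so we take $B_\nu=0$ and $J=1$. Define
$$\mathcal E_T=\frac{1+\Phi_T}{\alpha}+\alpha T+\xi_T+\alpha\,\Xi_T,\qquad\theta=\sqrt{\alpha/\beta}.$$
Theorem 1 of [1] asserts that equal steps give expected regret at most a constant times the expectation of $\mathcal E_T$.

### A. A counterexample

**Theorem 1.** *In the basic setting, let $N=3$ and let the costs on $[-1,1]$ be*
$$U_1(x)=x,\qquad U_2(x)=-x,\qquad U_3(x)=x^2/2.$$
*For every $T\ge9/\alpha$, the regret of (2) against the optimum $u^t\equiv0$ satisfies*
$$\mathrm{Reg}_T\ge\frac{\alpha}{\beta}\cdot\frac{T}{7000}.$$

This instance satisfies Assumptions 1–7 of [1], however large $B$ is. Its path length and gradient errors vanish. For $\alpha=\beta=T^{-1/2}$, the bound of [1] is $O(\sqrt T)$, whereas the regret is at least $T/7000$ for all $T\ge81$.

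The gap is in the last step of the proof in [1]. Lemma 1 there compares the multipliers with one fixed vector $\boldsymbol\lambda$. The last step needs $\boldsymbol\lambda^\top\sum_t\mathbf v^t$ to dominate a multiple of $\sum_t\|\mathbf v^t\|$. When the residuals oscillate, the first sum cancels and a bounded $\boldsymbol\lambda$ of this kind need not exist.

**Remark 1.** The example also rules out $O(\sqrt T)$ regret for the method of [2], run on a four-node star whose center has zero cost. Keeping a multiplier for each orientation of an edge amounts to $\beta=2\alpha$. Averaging over all four nodes multiplies the regret by $3/4$.

**Remark 2.** The bound of [1] also fails for fixed strongly convex costs. Add $\gamma x^2/2$ to $U_1$ and $U_2$, and let $e_n^t=-\gamma x_n^t$ for $n=1,2$. The trajectory is unchanged and the regret does not decrease. With steps $T^{-1/2}$, the stated bound is at most $8\gamma T+O(\sqrt T)$. For $\gamma=10^{-5}$ and large $T$, this is below $T/7000$.

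### B. Dynamic regret and constraint violation

Put
$$\bar N=\sum_m(N_m+\kappa_m),\qquad\Gamma=\max\Big\{B+1,\ \max_m\frac{JB_\nu+N_mB}{\kappa_m}\Big\}.$$
The symbol $\lesssim$ hides factors that depend only on $\Gamma$, $J$ and $B_\nu$.

**Theorem 2.** *For every comparator and every error sequence, iteration (2) satisfies the following.*

*(a) For arbitrary time-varying costs,*
$$\mathrm{Dis}_T\lesssim\bar N(\mathcal E_T+T\theta),\qquad\mathrm{Reg}_T\lesssim\bar N(\mathcal E_T+T\theta)+\min\{\eta T,V_T\}.$$

*(b) For fixed costs of class $s$, the term $T\theta$ in the regret bound can be replaced by $T\theta^{1+s}$.*

*(c) Suppose that $\eta=\beta$, and that each $\mathbf u^t$ solves (1) with a Lagrange multiplier at most $B_\nu-1$. Then*
$$\mathrm{ACV}_T\lesssim\bar N(\mathcal E_T+T\theta)+V_T+\sqrt{TV_T/\beta}.$$

**Theorem 3.** *In the basic setting, let $N\ge3$, $s\in[0,1]$ and $T\ge1$. There are fixed costs of class $s$ for which the regret of (2) against the constant optimum satisfies*
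$$\mathrm{Reg}_T\ge cN\min\Big\{T,\ \frac1\alpha+T(\alpha+\theta)^{1+s}\Big\},$$
*where $c>0$ depends only on $B$.*

These results have the following consequences.

- *Lipschitz costs.* In the basic setting, always $\mathrm{Reg}_T\le2NT$. For fixed $N\ge3$, $\kappa$ and $B$, the worst-case regret against a constant comparator is therefore
$$\Theta\big(\min\{T,\ 1/\alpha+\alpha T+T\sqrt{\alpha/\beta}\}\big),$$
for both fixed and time-varying costs.
- *Smoother costs.* In the same setting, some admissible $\alpha$ gives $O(\sqrt T)$ regret for all fixed costs of class $s$ if and only if $\beta=\Omega(T^{(1-s)/(2+2s)})$. Indeed, Theorem 3 forces $\alpha=\Omega(T^{-1/2})$ and $\theta^{1+s}=O(T^{-1/2})$, and Theorem 2(b) gives the converse. For $s>0$ we do not claim that the term $\alpha T$ is sharp.
- *Restoring the bound of [1].* The steps $\beta=1/\alpha$ and $\eta=\alpha$ give $\mathrm{Reg}_T\lesssim\bar N\mathcal E_T$.
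- *Sublinear violation.* With $\beta=\eta=1/\alpha$ and the hypothesis of (c), all three metrics are $\lesssim\bar N\mathcal E_T+V_T$. The violation bound of [1, Theorem 2] is always at least linear in $T$.

**Remark 3.** The term $V_T$ in (c) cannot be dropped. Take one system with zero costs and $\mathcal X^t=[-1,1]$, started at $0$. Let $C^t(x)=x+1/2$ for odd $t$ and $C^t\equiv-1$ for even $t$. Then $\nu^t=0$ at odd times and $\nabla C^t=0$ at even times, so the iterates never move. Thus $\mathrm{ACV}_T\ge T/4$ for all step sizes, although $u^t\equiv-1$ is always optimal. In particular, the linear order of [1, Theorem 2] cannot be improved under its own assumptions.

### C. Limits of all price-based methods

**Theorem 4.** *In the basic setting, let $N\ge2$, and let $P,K$ be integers with $1\le P\le K\le T/4$. For every deterministic price-based method, there are time-varying linear costs and a comparator with $\Phi_T\le2(P-1)$ such that*
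$$\sum_n\mathrm{TV}(\lambda_n)>\frac{NK}{24}\qquad\text{or}\qquad\max\{\mathrm{Reg}_T,\mathrm{Dis}_T\}\ge\frac{NT}{400}\sqrt{\frac PK}.$$
*If $K=\lfloor T/4\rfloor$, the second alternative holds.*

Take $P=1$. To guarantee regret and disagreement $O(N\sqrt T)$, a method must, on some instance, move the prices by $\Omega(1)$ per user and per step on average. This holds even if the prices are set with full knowledge of all past costs.

Let $\mathcal R(N,T,\Phi,\beta)$ be the minimax value of $\max\{\mathrm{Reg}_T,\mathrm{Dis}_T\}$ in the basic setting. The infimum is over deterministic price-based methods of gain $\beta$. The supremum is over time-varying costs and comparators with $\Phi_T\le\Phi$.

**Theorem 5.** *For all $N\ge2$, $T\ge4$, $\Phi\ge0$ and $\beta>0$, up to absolute constants,*
$$\mathcal R(N,T,\Phi,\beta)\asymp N\min\Big\{T,\ \sqrt{T(1+\Phi)}+T^{2/3}\Big(\frac{1+\Phi}{\beta}\Big)^{1/3}\Big\}.$$
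*Iteration (2) attains this rate with $B=3$, $\kappa=N$ and a suitable $\alpha$.*

For constant comparators, the optimal rate per user is $T^{5/6}$ at the dual step $T^{-1/2}$, and $T^{2/3}$ at any constant gain. In particular, neither optimistic steps of bounded size nor a fixed augmented Lagrangian penalty can bring both metrics down to $\sqrt T$. Averaging methods escape this limit because their gain has order $1/\alpha$.

### D. Proofs of the results

The first lemma bounds the dynamic regret of a projected multiplier. Unlike the usual bound, it remains useful for arbitrarily large steps.

**Lemma 1.** *Let $I$ be a closed interval of length $\ell$, let $\lambda^1\in I$, and let $\lambda^{t+1}=\mathrm{proj}_I\{\lambda^t+\beta v^t\}$. For any sequence $\mu^t\in I$,*
$$\sum_t(\mu^t-\lambda^t)v^t\le\frac{(\mu^1-\lambda^1)^2+2\ell\,\mathrm{TV}(\mu)}{2\beta}+\min\Big\{\beta\sum_t(v^t)^2,\ \ell\big(|v^T|+\mathrm{TV}(v)\big)\Big\}.$$

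*Proof.* The projection inequality gives
$$\beta(\mu^t-\lambda^{t+1})v^t\le(\mu^t-\lambda^{t+1})(\lambda^{t+1}-\lambda^t)\le\tfrac12\big[(\mu^t-\lambda^t)^2-(\mu^t-\lambda^{t+1})^2\big].$$
Also, $(\mu^t-\lambda^t)^2-(\mu^{t-1}-\lambda^t)^2\le2\ell|\mu^t-\mu^{t-1}|$. Summing over $t$ yields the first term.

It remains to bound $\sum_t(\lambda^{t+1}-\lambda^t)v^t$. This is at most $\beta\sum_t(v^t)^2$. By summation by parts, it also equals
$$(\lambda^{T+1}-\lambda^1)v^T-\sum_{t=2}^T(\lambda^t-\lambda^1)(v^t-v^{t-1}),$$
which is at most $\ell(|v^T|+\mathrm{TV}(v))$. ∎

The second lemma shows that the projections cannot stop an oscillation.

**Lemma 2.** *Under Assumption 2, let $z^1=0$, $p^1=-1$, and*
$$z^{t+1}=\mathrm{proj}_{[-1,1]}\{z^t+\alpha p^t\},\qquad p^{t+1}=\mathrm{proj}_{[-B-1,B-1]}\{p^t-\beta z^t\}.$$
*If $T\ge9/\alpha$, then $\frac1T\sum_t|z^t|\ge\delta:=\max\{\alpha,\theta\}/48$.*

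*Proof.* Put $q^t=z^t/\theta$ and $\omega=\sqrt{\alpha\beta}$, so that $\alpha=\theta\omega$. One step maps $(q,p)$ to $(q+\omega p,\ p-\omega q)$ and then projects onto a rectangle containing $[-1,1]^2$. The linear map multiplies $q^2+p^2$ by $1+\omega^2$. An active projection lands on the boundary of the rectangle. Hence
$$(q^t)^2+(p^t)^2\ge1\quad\text{for all }t. \tag{4}$$

*Case $\omega\le1$.* Let $k=\lceil2/\omega\rceil$, so $2\le k\omega\le3$. Suppose that $\sum|q^t|\le k/8$ over some window of $3k$ consecutive times.

At one of the first $k$ times, say $t_0$, we have $|q^{t_0}|\le1/8$. By (4), $|p^{t_0}|\ge0.99$. Within the window, $p$ changes by at most $\omega k/8\le3/8$. It therefore keeps its sign, say positive, and stays at least $0.6$.

It follows that $q^{t_0+i}\ge\min\{1,\ -1/8+0.6\,\omega i\}$ within the window. Thus $q^t\ge1$ at the last $k$ times, a contradiction. A negative sign is handled in the same way.

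So $|q^t|$ has average at least $1/24$ on every such window. Since $3k\le9/\omega\le9/\alpha\le T$, disjoint windows cover at least half of the horizon. The average of $|z^t|$ is therefore at least $\theta/48=\delta$.

*Case $\omega>1$.* If $|p^t|<1/3$, then (4) gives $|q^t|>0.9$, and so $|p^{t+1}|\ge1/3$. Whenever $|p^r|\ge1/3$, we have $|z^r|+|z^{r+1}|\ge\alpha/3$, whether or not the projection is active. Any three consecutive values of $|z^t|$ thus sum to at least $\alpha/3$. Their average over the horizon is at least $\alpha/18\ge\delta$. ∎

#### 1) Proofs for Theorems 1 and 3

Suppose that $k$ users have cost $x$, another $k$ have cost $-x$, and every remaining cost has derivative $0$ at $0$. By induction in (2), the pairs $(x_n^t,\lambda_n^t)$ equal

- $(z^t,\ p^t+1)$ in the first group,
- $(-z^t,\ -p^t-1)$ in the second group,
- $(0,0)$ for all other users,

where $(z^t,p^t)$ is the sequence of Lemma 2. The multipliers sum to zero, so $x_0^t=0$ throughout.

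For Theorem 1, $k=1$ and $F(x)=x^2/2$. Jensen's inequality gives
$$\mathrm{Reg}_T=\frac13\sum_t(z^t)^2\ge\frac{T\delta^2}3\ge\frac{T\theta^2}{6912}.$$

For Theorem 3, first give every user the cost $x$. The optimum is $-1$, and each copy moves by at most $\alpha(B+1)$ per step. Every step has nonnegative regret, and the regret is at least $N/2$ while $(t-1)\alpha(B+1)\le1/2$. Hence $\mathrm{Reg}_T\ge cN\min\{T,1/\alpha\}$. This settles the case $T<9/\alpha$.

For $T\ge9/\alpha$, consider also the instance above with $k=\lfloor N/3\rfloor\ge N/5$. Give $k$ further users the cost $U$ defined by
$$U(0)=0,\qquad U'(x)=\delta^s\,\mathrm{proj}_{[-1,1]}\{x/\delta\},$$
and give the remaining users zero cost. The function $U$ is even, convex and $1$-Lipschitz. It is of class $s$ because $\delta^s\min\{2,a/\delta\}\le2a^s$ for $a>0$. By Jensen's inequality,
$$\mathrm{Reg}_T=\frac{2k^2}{N}\sum_tU(z^t)\ge\frac{2k^2}NT\,U(\delta)\ge\frac{N}{25}T\delta^{1+s}.$$
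The worse of the two instances proves the theorem. ∎

#### 2) Proof for Theorem 2

*Step 1: the primal inequality.* Let $f^t(\mathbf x)=\sum_{m,n}U^t_{m,n}(x_{m,n})$ and
$$\mathcal L^t(\mathbf x)=f^t(\mathbf x)+\nu^tC^t(\mathbf x_{\rm in})+\sum_{m,n}\lambda^t_{m,n}(x_m-x_{m,n}).$$
Put $\mathbf d^t=\nabla\mathcal L^t(\mathbf x^t)+\mathbf e^t$, where $\mathbf e^t$ is zero on the inputs. Give input $m$ the weight $w_i=\kappa_m$ and each copy the weight $w_i=1$. Write $\|\mathbf x\|_w^2=\sum_iw_ix_i^2$. Before projection, coordinate $i$ moves by $-\alpha d_i^t/w_i$, and $|d_i^t|/w_i\le\Gamma+\|\mathbf e^t\|$.

Let $\bar{\mathbf u}^t$ repeat $u_m^t$ in all coordinates of system $m$, and set $\mathbf u^{T+1}=\mathbf u^T$. Nonexpansiveness of the projections gives
$$\|\mathbf x^{t+1}-\bar{\mathbf u}^t\|_w^2\le\|\mathbf x^t-\bar{\mathbf u}^t\|_w^2-2\alpha(\mathbf d^t)^\top(\mathbf x^t-\bar{\mathbf u}^t)+\alpha^2\bar N(\Gamma+\|\mathbf e^t\|)^2.$$
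Replacing $\bar{\mathbf u}^t$ by $\bar{\mathbf u}^{t+1}$ on the left changes that side by at most $4\bar N\|\mathbf u^{t+1}-\mathbf u^t\|$. Now sum over $t$, and use the convexity of $\mathcal L^t$ and the inequality $\mathcal L^t(\bar{\mathbf u}^t)\le F^t(\mathbf u^t)$. With $r^t=C^t(\mathbf x^t_{\rm in})$, we obtain
$$\sum_t\big[f^t(\mathbf x^t)-F^t(\mathbf u^t)+\nu^tr^t+(\boldsymbol\lambda^t)^\top\mathbf v^t\big]\lesssim\bar N\mathcal E_T. \tag{5}$$

*Step 2: the iterates move slowly.* Let $i$ be a coordinate of system $m$, and put $\tilde x_i^t=x_i^t-\alpha d_i^t/w_i$. The point $x_i^{t+1}$ lies between $\tilde x_i^t$ and $u_m^t$. Therefore
$$|x_i^{t+1}-\tilde x_i^t|\le|x_i^t-u_m^t|-|x_i^{t+1}-u_m^{t+1}|+\alpha|d_i^t|/w_i+|u_m^{t+1}-u_m^t|.$$
Summing gives
$$\sum_t|x_i^{t+1}-x_i^t|\le S:=2+\Phi_T+2\alpha(\Gamma T+\xi_T). \tag{6}$$
Note that $S\lesssim\mathcal E_T$ and $S\lesssim\alpha(\mathcal E_T+T)$. Also, $\mathrm{TV}(v_{m,n})\le2S$ and $\mathrm{TV}(r)\le V_T+JMS$.

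*Step 3: the dual inequalities.* Let $\psi:[-1,1]^2\to[-B,B]$ have Lipschitz constant $\lesssim\theta^{s-1}$. Apply Lemma 1 with $\mu^t=\psi(x_m^t,x^t_{m,n})$. Since $\alpha/\beta=\theta^2\le1$,
$$\sum_t(\mu^t-\lambda^t_{m,n})v^t_{m,n}\lesssim\frac{1+\theta^{s-1}S}\beta+S\lesssim\mathcal E_T+T\theta^{1+s}. \tag{7}$$
Choose $s=0$ and $\mu^t=B\,\mathrm{proj}_{[-1,1]}\{v^t_{m,n}/\theta\}$. Then $\mu^tv^t_{m,n}\ge B(|v^t_{m,n}|-\theta)$, and summing over the users gives
$$B\,\mathrm{Dis}_T-\sum_t(\boldsymbol\lambda^t)^\top\mathbf v^t\lesssim\bar N(\mathcal E_T+T\theta). \tag{8}$$
Applying Lemma 1 to $\nu$, with $\mu^t\equiv0=\nu^1$, gives
$$-\sum_t\nu^tr^t\lesssim\bar N\mathcal E_T+\min\{\eta T,V_T\}. \tag{9}$$

*Step 4: regret.* Put $h^t_{m,n}=F_m^t/N_m-U^t_{m,n}$. These functions are $2$-Lipschitz and sum to zero over $n$. Hence
$$\mathrm{Reg}_T=\sum_t\big[f^t(\mathbf x^t)-F^t(\mathbf u^t)\big]+\sum_{t,m,n}\big[h^t_{m,n}(x^t_{m,n})-h^t_{m,n}(x_m^t)\big]. \tag{10}$$
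The last sum is at most $2\,\mathrm{Dis}_T\le B\,\mathrm{Dis}_T$. Adding (5), (8) and (9) proves the regret bound in (a).

For (b), fix $h=h_{m,n}$, and let $\tilde h(x)$ be the average of $h$ over $[x-\theta,x+\theta]$. Since $|h'(x)-h'(y)|\le4|x-y|^s$,
$$|\tilde h'|\le2,\qquad|\tilde h''|\le4\theta^{s-1},\qquad|\tilde h-h|\le4\theta^{1+s}.$$
The function $\psi(x,y)=-\int_0^1\tilde h'(x+\zeta(y-x))\,d\zeta$ is admissible in (7). It satisfies $\psi(x,y)(x-y)=\tilde h(y)-\tilde h(x)$. Thus the last sum in (10) exceeds $\sum_t(\boldsymbol\lambda^t)^\top\mathbf v^t$ by $\lesssim\bar N(\mathcal E_T+T\theta^{1+s})$. Together with (5) and (9), this proves (b).

*Step 5: disagreement.* The regret may be negative, so a separate argument is needed. Fix a system $m$ and restrict all vectors to it. Let $\bar x^t$ be the $w$-weighted mean of its coordinates, and put $\mathbf y^t=\mathbf x^t-\bar x^t\mathbf 1$. Then
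$$\|\mathbf y^t\|_w^2=\min_b\|\mathbf x^t-b\mathbf 1\|_w^2=\frac{\sum_{i<j}w_iw_j(x_i^t-x_j^t)^2}{N_m+\kappa_m}.$$
Projecting all coordinates onto one interval does not increase this quantity. Therefore
$$\|\mathbf y^{t+1}\|_w^2\le\|\mathbf y^t\|_w^2-2\alpha(\mathbf y^t)^\top\mathbf d^t+\alpha^2(N_m+\kappa_m)(\Gamma+\|\mathbf e^t\|)^2,$$
and so $\sum_t(\mathbf y^t)^\top(\mathbf d^t-\mathbf e^t)\lesssim(N_m+\kappa_m)\mathcal E_T$.

We have
$$(\mathbf y^t)^\top(\mathbf d^t-\mathbf e^t)=(\boldsymbol\lambda^t)^\top\mathbf v^t+(\mathbf y^t)^\top\mathbf a^t,$$
where $\mathbf a^t$ has the entry $\nu^t\partial_mC^t$ at the input and the derivatives of the costs at the copies. Since $|x_m^t-\bar x^t|\le\|\mathbf v^t\|_1/(N_m+\kappa_m)$,
$$|(\mathbf y^t)^\top\mathbf a^t|\le\Big(1+\frac{N_m+JB_\nu}{N_m+\kappa_m}\Big)\|\mathbf v^t\|_1\le(B-1)\|\mathbf v^t\|_1. \tag{11}$$
Summing over the systems yields $\sum_t(\boldsymbol\lambda^t)^\top\mathbf v^t-(B-1)\mathrm{Dis}_T\lesssim\bar N\mathcal E_T$. Adding (8) completes (a).

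*Step 6: constraint violation.* Let $\vartheta=\theta+\sqrt{V_T/(\beta T)}$. Apply Lemma 1 to $\nu$, with $\mu^t=B_\nu\,\mathrm{proj}_{[0,1]}\{r^t/\vartheta\}$. Since $\mu^tr^t\ge B_\nu([r^t]^+-\vartheta)$,
$$B_\nu\mathrm{ACV}_T-\sum_t\nu^tr^t\lesssim T\vartheta+\frac1\beta+\frac{V_T+MS}{\beta\vartheta}+V_T+MS\lesssim A,$$
where $A$ is the right side of (c). Add (5) and (8), and use $f^t(\mathbf x^t)+\|\mathbf v^t\|_1\ge F^t(\mathbf x^t_{\rm in})$. This gives
$$\mathrm{ACV}_T+\sum_t\phi^t(\mathbf x^t_{\rm in})\lesssim A,\qquad\phi^t(\mathbf z):=F^t(\mathbf z)-F^t(\mathbf u^t)+(B_\nu-1)[C^t(\mathbf z)]^+.$$
By the hypothesis on the Lagrange multiplier, $\phi^t\ge0$ on $\prod_m\mathcal X_m^t$. This set contains $\mathbf x_{\rm in}^{t+1}$. By (6) and Lipschitz continuity,
$$\sum_t\phi^t(\mathbf x^t_{\rm in})\ge-S\sum_m(N_m+JB_\nu),$$
and (c) follows. ∎

**Remark 4.** Part (a) extends to scalar decisions on any connected graph with $N$ nodes, with constants that also depend on the graph. Use a cost and a unit weight at each node, one multiplier per edge, no network constraint, and $B\ge N+1$. The star enters the proof only through the last sum in (10) and through (11). On a connected graph, any two nodes differ by at most $\|\mathbf v^t\|_1$, so both quantities are at most $N\|\mathbf v^t\|_1$ per step.

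#### 3) Proof for Theorem 4

Set
$$H=\lfloor N/2\rfloor\ge\frac N3,\qquad\tau=\Big\lfloor\frac T{4K}\Big\rfloor\ge\frac T{8K},\qquad R=2\tau\sqrt{K/P}\ge2\tau.$$
We construct the costs step by step. The decisions and prices at time $t$ are determined by earlier costs, so the costs at time $t$ may depend on them. Because the method is deterministic, the result is one fixed cost sequence.

*Step 1: hiding the prices.* Time is divided into blocks of at most $\tau$ steps. Consider a block that starts at $t_0$. Call a user $n\le H$ *masked at time $t$* if
$$|\lambda_n^r-\lambda_n^{t_0}|\le\tfrac12\quad\text{for all }r\in[t_0,t].$$
A block is *complete* if it lasts $\tau$ steps. If more than $H/4$ of these users are unmasked at one of its scheduled times $t$, the block is *interrupted*: it ends at $t-1$, and the next block starts at $t$. Every block contains at least one step.

At each time $t$ of the block we choose a sign $G^t$, specified in Step 2. For $n\le H$, let
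$$g_n^t=\begin{cases}\lambda_n^t-\lambda_n^{t_0}&\text{if $n$ is masked at }t,\\0&\text{otherwise,}\end{cases}\qquad g_{H+n}^t=\frac{G^t}2-g_n^t.$$
Set $U_n^t(x)=g_n^tx$ for $n\le2H$, and give any remaining user zero cost. All slopes lie in $[-1,1]$, and $F^t(x)=HG^tx/2$.

A masked user's local Lagrangian is $x\mapsto-\lambda_n^{t_0}x$, whatever the signs $G^t$ are. While masked, that user therefore follows a plan $\hat x_n^{t_0},\dots,\hat x_n^{t_0+\tau-1}$ that is already determined at $t_0$. Plans are extended arbitrarily beyond time $T$.

Let $\hat x^t$ be a median of $\hat x_1^t,\dots,\hat x_H^t$. At every time of the block, at least $H/4$ masked users are at or above $\hat x^t$, and at least $H/4$ are at or below it. Thus $\|\mathbf v^t\|_1\ge\frac H4|x_0^t-\hat x^t|$. The average of all copies is within $\|\mathbf v^t\|_1/N$ of $x_0^t$. For any comparator it follows that
$$\mathrm{Reg}_T+3\,\mathrm{Dis}_T\ge\frac H2\sum_tG^t(\hat x^t-u^t). \tag{12}$$

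*Step 2: choosing the signs.* Blocks are grouped into segments. Let $W$ be the sum of the signs $G^t$ since the start of the current segment. If $|W|\ge R$ at the end of a block, we *close* the segment and reset $W$ to zero. After $P$ segments have been closed, all remaining costs and all remaining $G^t$ are zero.

Let $W$ have its value at the start of a block, and put $a^t=R\hat x^t+W$. Since $|a+\tau|+|a-\tau|\ge2\tau$, we can choose $\sigma\in\{-1,1\}$ at time $t_0$ so that
$$\sum_{t=t_0}^{t_0+\tau-1}|a^t+\sigma\tau|\ge\tau^2.$$
In this block we use $G^t=\operatorname{sign}(a^t+\sigma\tau)$.

Let $\mathcal I$ be the set of times actually in the block, and let $Z=\sum_{t\in\mathcal I}G^t$. Using $Z^2/2\ge\sigma\tau Z-\tau^2/2$, we get
$$R\sum_{t\in\mathcal I}G^t\hat x^t+\frac{(W+Z)^2-W^2}2=\sum_{t\in\mathcal I}G^ta^t+\frac{Z^2}2\ge\sum_{t\in\mathcal I}|a^t+\sigma\tau|-\frac{\tau^2}2. \tag{13}$$
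The right side is at least $\tau^2/2$ for a complete block, and at least $-\tau^2/2$ for any block.

*Step 3: the comparator.* On a segment whose signs sum to $W$, take $u^t=-\operatorname{sign}W$. Keep the last value once the costs are zero. There are at most $P$ segments, so $\Phi_T\le2(P-1)$.

Telescoping (13) over a segment leaves the term $|W|-W^2/(2R)$. For a closed segment, $R\le|W|\le R+\tau\le3R/2$, so this term is at least $3R/8$. For an unclosed segment it is nonnegative. Let $n_s$, $n_c$ and $n_i$ count the closed segments, the complete blocks and the incomplete blocks. Then
$$\sum_tG^t(\hat x^t-u^t)\ge\frac{3R}8n_s+\frac{\tau^2}{2R}(n_c-n_i). \tag{14}$$

*Step 4: counting.* Suppose that $\sum_n\mathrm{TV}(\lambda_n)\le NK/24\le HK/8$. Each interruption accounts for more than $H/8$ of price variation, and different interruptions use disjoint increments. There are thus fewer than $K$ interruptions. At most one more block is cut off by the horizon, so $n_i\le K$.

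If $K=\lfloor T/4\rfloor$, then $\tau=1$ and $n_i=0$, with no assumption on the prices.

If $n_s=P$, the right side of (14) is at least
$$\frac{3RP}8-\frac{\tau^2K}{2R}=\frac\tau2\sqrt{KP}.$$
If $n_s<P$, the blocks cover the horizon, so $n_c+n_i\ge T/\tau\ge4K$. Then $n_c-n_i\ge2K$, and the right side is at least $\tau^2K/R=\frac\tau2\sqrt{KP}$.

In both cases (12) gives
$$4\max\{\mathrm{Reg}_T,\mathrm{Dis}_T\}\ge\frac{H\tau}4\sqrt{KP}\ge\frac{NT}{96}\sqrt{\frac PK}.\qquad∎$$

#### 4) Proof for Theorem 5

*Upper bound.* Put $Q=1+\Phi$. If $Q>T$ or $\beta<Q/T$, the minimum equals $T$, and both metrics are always at most $2NT$. Otherwise take
$$\alpha=\min\{(Q/T)^{1/2},\ (Q/T)^{2/3}\beta^{1/3}\}\le\min\{1,\beta\}.$$
With $B=3$ and $\kappa=N$, we have $\Gamma=4$ and $\bar N=2N$. By Theorem 2(a), both metrics are at most an absolute constant times $N(Q/\alpha+\alpha T+T\sqrt{\alpha/\beta})$. This has the stated order.

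*Lower bound.* Let $K_0=\lfloor T/4\rfloor$ and $P=\min\{1+\lfloor\Phi/2\rfloor,K_0\}$. Theorem 4 and (3) give
$$\mathcal R\ge\frac N{400}\min\Big\{\frac K\beta,\ T\sqrt{\frac PK}\Big\}\quad(P\le K\le K_0),\qquad\mathcal R\ge\frac{NT}{400}\sqrt{\frac P{K_0}}. \tag{15}$$
If $P=K_0$, the second inequality gives order $NT$. Otherwise $P\ge Q/3$, and it gives order $N\sqrt{TQ}$.

For the remaining term, set $K_*=(\beta T)^{2/3}P^{1/3}$, so that
$$K_*/\beta=T\sqrt{P/K_*}=T^{2/3}(P/\beta)^{1/3}.$$

- If $K_*\le P$, then $P/\beta\ge T$, and $K=P$ gives order $NT$.
- If $P<K_*\le K_0$, then $K=\lceil K_*\rceil$ gives order $NT^{2/3}(P/\beta)^{1/3}$.
- If $K_*>K_0$, the second inequality in (15) already gives at least this order. ∎

## V. Conclusions

With one common step size, the online primal-dual method can have linear network regret on a static smooth problem. Taking the consensus dual step to be the reciprocal of the primal step restores the intended bound up to constants. For Lipschitz costs, a dual step of this order is necessary for square-root regret. With time-varying costs, the retuned method is minimax optimal among deterministic price-based methods of the same gain, when regret and disagreement are controlled together.

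We have not determined the corresponding rate for randomized methods against oblivious cost sequences, or under a fixed modulus of strong convexity.
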